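# On Differentially Private Vertex Sparsification and Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether a private release of a graph can survive the elimination of vertices. A spectral sparsifier preserves the Schur complement of the Laplacian on every set of terminals. A private sparsifier need not, because its additive error accumulates on the vertices that remain. We give a polynomial time edge-private algorithm whose single output approximates *all* Schur complements of an arbitrary graph with polynomially bounded weights. On $k$ terminals, the error is purely additive and equals $k^{3/2}/\alpha$ up to polylogarithmic factors, where $\alpha$ is the privacy parameter. This is optimal up to those factors for every $k$. We apply the result to conductances between vertex sets and to label propagation from seeds chosen after the release.

## 1 Introduction

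An analyst of a large network often cares about a few of its vertices, such as some buses in a power grid or the labeled members of a social network. The other vertices matter through the connections they create among these *terminals*. Those connections are summarized exactly by the Schur complement of the Laplacian, also called the Kron reduction [11].

We consider edge level privacy. The vertices are public, and two graphs are neighbors if they differ in one edge by weight at most one. In this model, Arora and Upadhyay [2] defined a private spectral sparsifier by relaxing the usual multiplicative guarantee with an additive multiple of $L_n$, the Laplacian of the complete graph. Among their intended applications are Laplacian systems and effective resistances.

The relaxation loses a property on which these applications rely. Multiplicative spectral approximation is inherited by every Schur complement, and additive approximation is not. Take two disjoint cliques of $n/2$ vertices with very heavy edges. Adding $\frac wnL_n$ raises the conductance between them from zero to about $wn/4$. So even two terminals can suffer an error linear in $n$. This leads to our question: *can one private release serve every terminal set, with an error governed by the number of terminals rather than the size of the graph?*

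We answer it as follows.

1. We give an efficient private algorithm that serves all terminal sets at once, with additive error $\widetilde O(k^{3/2}/\alpha)$ on sets of size $k$. It needs no assumption on degrees, connectivity or spectral gap. Up to logarithms, all $\binom nk$ reductions together cost no more than the cuts of one $k$-vertex graph.
2. We show that this error is necessary even if only one diagonal entry of each reduction is requested.

The closest works release the spectrum or the cuts of the whole graph [2, 6, 13, 14, 16, 18, 21]. The Gaussian mechanism [13] gives error $\widetilde O(n^{3/2}/\alpha)$ for our problem. With multiplicative error, Eliáš et al. [15] and Liu and Meng [20] recently reduced the additive error for cuts to $\widetilde O(n)$, and linear error is necessary there. Liu, Upadhyay and Zou [21] estimate effective resistances with an error that depends on the maximum degree and the spectral gap. Campbell et al. [8] study privacy for the Kron reduction of a power grid onto one fixed set. For comparison, Aamand et al. [1] release all-pairs minimum cut values with error $\widetilde O(\sqrt n)$, and all-pairs distances require polynomial error [7].

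## 2 Preliminaries and Notations

Graphs have vertex set $V$, with $|V|=n\ge2$, and weights in $[0,W]$ for a public $W\ge1$. An algorithm $\mathcal M$ is $(\alpha,\beta)$-differentially private if $\Pr[\mathcal M(\mathcal G)\in E]\le e^\alpha\Pr[\mathcal M(\mathcal G')\in E]+\beta$ for all neighbors $\mathcal G,\mathcal G'$ and events $E$. We assume $0<\alpha\le1$ and $0<\beta\le1/2$.

**Definition 1** (Schur complement). For $A\succeq0$ and a nonempty set $T$ of indices, $\mathrm{Sc}(A,T)$ is the symmetric matrix with
$$x^\top\mathrm{Sc}(A,T)\,x=\min\{y^\top Ay:\ y_T=x\}.$$
We call this value the *energy* $\mathcal E_A(T,x)$, and write $\mathcal E_{\mathcal G}$ when $A$ is the Laplacian $L_{\mathcal G}$.

A *grounded Laplacian* $A$ is a positive definite sum of a Laplacian and a nonnegative diagonal matrix. The diagonal part represents edges to an extra ground vertex, and $(A^{-1})_{aa}$ is the effective resistance from $a$ to the ground. We call $A$ *$\lambda$-anchored* if all these resistances are at most $1/\lambda$.

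The walk of $A$ moves from $a$ to $b\neq a$ with probability $-A_{ab}/A_{aa}$ and otherwise dies. We write $\Pr_a[u\prec B]$ for the probability that the walk from $a$ visits $u$ strictly before any visit to $B$. The starting point counts as a visit.

**Notations.** Put $\Lambda=\ln(4nW/(\alpha\beta))$. The symbol $\widetilde O$ hides powers of $\Lambda$. Vectors and matrices are padded with zeros when needed. Let $\|c\|_{[k]}$ be the largest Euclidean norm of at most $k$ coordinates of $c$, and let
$$\|c\|_*=\|c\|_{[k]}+\|c\|_1/\sqrt k .$$
Running times assume exact real arithmetic and Gaussian sampling.

## 3 Differentially Private Vertex Sparsification

We ask for a release that is made before the terminals are known.

**Definition 2** (Private vertex sparsification). An $(\alpha,\beta)$-differentially private release has *error $\tau(\cdot)$* if it determines estimates $\widetilde{\mathcal E}(T,x)$ such that, with probability at least $1-\beta$,
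$$|\widetilde{\mathcal E}(T,x)-\mathcal E_{\mathcal G}(T,x)|\le\tau(|T|)\quad\text{for all nonempty }T\subseteq V\text{ and }x\in[-1,1]^T .$$

Two natural approaches do not suffice. One fixed Schur complement has constant sensitivity (Lemma 8), but composition over all terminal sets is far too expensive.

Accurate conductances for all pairs do not suffice either, even for three terminals. Join $u$ to $v$ with weight $M^2$, and attach a third vertex with weight $M$ to either $u$ or $v$. Every pairwise conductance differs by less than one between these two graphs, while the energy of the indicator of $u$ differs by $M$.

### 3.1 A High-level Overview of Our Algorithm

**Anchoring.** In place of one overlay, we try a sequence of regularizers that halve at each step, as in [19]. Each terminal uses the regularizer that gives it conductance about $\lambda=\widetilde O(\sqrt k/\alpha)$ to the ground. This reduces the problem to $\lambda$-anchored matrices, at a cost of $\widetilde O(\lambda)$ per terminal.

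Samples from $\mathcal N(0,A^{-1})$ are private when $A$ is anchored, by the principle of Blocki et al. [6]. To *probe* $A$, we publish $O(\Lambda)$ such samples. As in [24], rescaled empirical variances then give estimates $\widehat R\in[R,2R]$ of all effective resistances $R$ of $A$, including those to the ground.

**Choosing an elimination order.** We privately order the vertices so that the Cholesky factorization has two properties. Its total $\ell_1$ sensitivity is polylogarithmic, and every potential generated by $k$ terminals is nearly $k$-sparse in the Cholesky basis. The order comes from a private version of the congestion reduction sets of Axiotis, Mądry and Vladu [3]. Related uses of elimination and random terminals appear in [12, 23].

**Sketching and decoding.** The Cholesky basis is itself private, so we publish noisy sketches of it. A vertex with pivot $d$ can afford only about $d^2$ sketch coordinates, which forces a separate sketch for each scale of pivots. At query time, a convex program modeled on the Dantzig selector [9] combines the scales.

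For a large constant $C$, the parameters are
$$\ell=\lceil C\Lambda\rceil,\quad \kappa=C\ell\Lambda,\quad J=\lceil\log_2(nW+2)\rceil+2,\quad r=2\Lambda/\alpha,$$
$$\sigma=Cr\kappa^2\Lambda^{3/2},\quad \rho=C\sigma\sqrt{k\Lambda},\quad \lambda=1000\kappa^3J\rho,\quad K=8\kappa^2\sqrt k .$$

---

**Algorithm 1** PRIVATE-RELEASE$(\mathcal G,k)$, run for $k=1,2,4,\dots,2^m$, where $m=\lceil\log_2n\rceil$

Set $V_0=V$. For $i=0,\dots,m$, while $V_i\ne\emptyset$:

1. **Probe** $A_i=\mathrm{Sc}(L_{\mathcal G}+2^{-i}\lambda\mathbb I,\,V_i)$. Let $f_i(a)$ be the shortest path distance from $a$ to the ground under the lengths $\widehat R$.
2. **Set** $V_{i+1}=\{a\in V_i:f_i(a)\le1/(2\lambda)\}$.
3. **Run** SKETCH$(A_i)$.

---

**Algorithm 2** SKETCH$(A)$

1. **Order.** Let $Q_0$ be the vertex set of $A$, and set $Q_{i+1}=$ THIN$(A,Q_i)$ until it is empty. Put each vertex in the block of the last $Q_i$ containing it. List the blocks by decreasing $i$, each in uniformly random order, and rename the vertices $1,2,\dots$ accordingly.
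2. **Factor** $A=U^\top DU$, with $U=\mathbb I-P$ unit lower triangular and $D=\mathrm{diag}(d_l)$.
3. **Publish** $\widehat d_l=d_l+\mathcal N(0,\sigma^2)$, and put $\widehat D=\mathrm{diag}(\widehat d_l)$. For $j\in[J]$, define
$$\lambda_j=2^{j-2}\lambda,\qquad F_j=\{l:\lambda_j\le\widehat d_l<2\lambda_j\},\qquad S_j=F_j\cup\dots\cup F_J .$$
Let $H_j=(U_{S_jS_j})^{-1}$, with $S_{J+1}=\emptyset$ and $H_{J+1}=0$.
4. **Sketch.** For $j\in[J]$, draw independent matrices $G_j,Z_j,Z_j'$ with one row per vertex and $N_j=\lceil\lambda_j^2/\sigma^2\rceil$ columns. Entries of $G_j$ are i.i.d. $\mathcal N(0,1/N_j)$, and those of $Z_j,Z_j'$ are i.i.d. $\mathcal N(0,1)$. Publish $G_j$ and
$$X_j=H_j(G_j+\sigma\widehat D^{-1}Z_j),\qquad X_j'=H_{j+1}(G_j+\sigma\widehat D^{-1}Z_j').$$

---

**Algorithm 3** THIN$(A,Q)$

If $|Q|<4\ell$, return $\emptyset$. Otherwise, put each vertex of $Q$ in $B$ independently with probability $1/8$, and let $Y$ consist of all vertices of $A$ outside $B$. Repeat the following $\ell$ times, stopping early if $Y=\emptyset$, and return $B$.

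1. **Add** to $B$ a total of $\lfloor|Q|/(4\ell)\rfloor$ independent uniform samples from $Y$.
2. **Probe** the principal submatrix of $A$ outside $B$. Call its inverse $\Gamma^B$, and let $\widehat\gamma_u$ be the estimate of $\Gamma^B_{uu}$.
3. **Measure** $\psi=\Gamma^B\mathbf 1_{Q\setminus B}$. For each integer power $\gamma$ of two with $I=\{u:\gamma/2<\widehat\gamma_u\le\gamma\}$ nonempty, publish $\widehat\psi_I\sim\mathcal N(\psi_I,\gamma\Gamma^B_{II})$.
4. **Keep** in $Y$ only the vertices $u\notin B$ with $\widehat\psi_u/\widehat\gamma_u>9\ell$.

---

All sets and orders are published. The algorithm aborts if THIN returns more than $|Q|/2$ vertices or if some $\widehat d_l$ lies in no class.

**Answering a query.** Given $(T,x)$, use the run with $|T|\le k<2|T|$. For $\theta\in[\frac1{4\lambda},\frac1{2\lambda}]$, the *type* of a vertex $a$ is the first $i$ with $f_i(a)>\theta$. Let $T_i$ be the terminals of type $i$. We return the average over $\theta$ of $\sum_i\mathrm{val}_{A_i}(T_i,x_{T_i})$, omitting empty parts. Here $\mathrm{val}_A(T,x)$ is the optimum of

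$$
\begin{aligned}
\text{maximize}\quad&2x^\top z_1-\widehat q^\top\widehat D^{-1}\widehat q\\
\text{subject to}\quad&\|\widehat D^{-1}\widehat q\|_*\le K,&&\text{(C1)}\\
&\|z_{j+1}-(z_j)_{S_{j+1}}\|_1\le2\lambda_j\sqrt k\,K\quad(j\in[J]),&&\text{(C2)}\\
&\big\|G_j\big(X_j^\top z_j-X_j'^\top z_{j+1}-G_j^\top\widehat q_{F_j}\big)\big\|_{[k]}\le2\rho K\quad(j\in[J]).&&\text{(C3)}
\end{aligned}
$$

The variables are $\widehat q$, a vector $z_1$ supported on $T$, and vectors $z_j$ supported on $S_j$ for $j\ge2$.

### 3.2 Main Result

**Theorem 3** (Private vertex sparsification). *The runs of Algorithm 1 satisfy the following.*

1. *Together they are $(\alpha,\beta)$-differentially private.*
2. *They have error $\tau(k)=O(k^{3/2}\Lambda^{23}/\alpha)$.*
3. *The release and each query take time polynomial in $n$, $W$, $1/\alpha$ and $\log(1/\beta)$.*

**Proof Sketch of Theorem 3.** By Foster's theorem, splitting the terminals into types cuts weight $\widetilde O(\lambda k)$ on average. Within a type, the true currents are feasible for the convex program. Conversely, restricted isometry shows that every feasible $\widehat q$ is within $\widetilde O(k/\alpha)$ of $U^{-\top}z_1$ in the norm $\|\cdot\|_{[k]}$. This error is paired with the Cholesky coefficients of the true potential, whose norm $\|\cdot\|_*$ is $\widetilde O(\sqrt k)$. The full proof is in Appendix B.

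## 4 Applications of Theorem 3

The following results are post-processing of one release. They hold together with probability at least $1-\beta$ and are proved in Appendix C. Write $\mathcal C(S,S')$ for the effective conductance between disjoint nonempty sets.

| Problem, for all terminal sets of size $k$ | Additive error | Via spectral release [13] |
|---|---|---|
| Energy of boundary values | $\widetilde O(k^{3/2}/\alpha)$ | $\widetilde O(n^{3/2}/\alpha)$ |
| Conductance between sets | $\widetilde O(k^{3/2}/\alpha)$ | $\widetilde O(n^{3/2}/\alpha)$ |
| Propagated label at $v$ | $\widetilde O\big(k^{3/2}/(\alpha\,\mathcal C(v,T))\big)$ | $\widetilde O\big(n^{3/2}/(\alpha\,\mathcal C(v,T))\big)$ |

Table 1: Purely additive guarantees for arbitrary graphs.

**Conductances and label propagation.** Conductance is the electrical counterpart of a cut query between two sets. In label propagation [25], seeds $T$ carry labels $x\in[-1,1]^T$, and a vertex $v$ receives the value $y_v$ of the minimizer in Definition 1.

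**Theorem 4.** *Every $\mathcal C(S,S')$ can be estimated in polynomial time with error $\widetilde O((|S|+|S'|)^{3/2}/\alpha)$. For all $T,x$ and $v\notin T$ with $\mathcal C(v,T)>0$, the label $y_v$ can be estimated in polynomial time with error $\widetilde O(|T|^{3/2}/(\alpha\,\mathcal C(v,T)))$.*

**A sparsifier that survives elimination.** With unbounded post-processing time we obtain a graph. Its guarantee has the form used in [2], now on every terminal set.

**Theorem 5.** *For $0<\varepsilon<1$, the release determines a graph $\widetilde{\mathcal G}$ with $O(n/\varepsilon^2)$ edges such that, for every $T$,*
$$(1-\varepsilon)\,\mathrm{Sc}(L_{\mathcal G},T)-\zeta L_{K_T}\preceq\mathrm{Sc}(L_{\widetilde{\mathcal G}},T)\preceq(1+\varepsilon)\,\mathrm{Sc}(L_{\mathcal G},T)+\zeta L_{K_T}.$$
*Here $K_T$ is the complete graph on $T$ and $\zeta=\widetilde O(\sqrt{|T|}/\alpha)$.*

## 5 A Matching Lower Bound

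The cuts of a $k$-vertex graph are energies, and they are known to require error of order $k^{3/2}$ [14, 21]. The same error is needed for a single entry of each Schur complement.

**Theorem 6.** *Let $k\le n$ exceed an absolute constant, $W\ge k^3/\alpha^2$ and $\beta\le\alpha/50$. Suppose that, with probability $9/10$, an $(\alpha,\beta)$-differentially private algorithm estimates $\mathcal C(u,S)$ within $\tau$ for all $u\notin S$ with $|S|<k$. Then $\tau=\Omega(k^{3/2}/\alpha)$.*

## 6 Discussion

Choosing the terminals after the release costs only polylogarithmic factors. We have not optimized these factors, and the algorithm as stated is not practical. Our efficient output is a data structure, and we do not know how to find the graph of Theorem 5 in polynomial time. We also leave open whether the same error is possible with $\beta=0$, or with no dependence on $W$.

## References

[1] Aamand, Chen, Dalirrooyfard, Mitrović, Silwal, Xu. Differentially private all-pairs min cut values. arXiv:2611.08650.

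[2] Arora, Upadhyay. On differentially private graph sparsification and applications. NeurIPS 2019.

[3] Axiotis, Mądry, Vladu. Faster sparse minimum cost flow by electrical flow localization. FOCS 2021.

[4] Batson, Spielman, Srivastava. Twice-Ramanujan sparsifiers. STOC 2009.

[5] Bun, Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.

[6] Blocki, Blum, Datta, Sheffet. The Johnson–Lindenstrauss transform itself preserves differential privacy. FOCS 2012.

[7] Bodwin, Deng, Gao, Hoppenworth, Upadhyay, Wang. The discrepancy of shortest paths. arXiv:2401.15781.

[8] Campbell, Zhang, Scaglione, Kerr, Chesler, Peisert. Differentially private synthetic voltage phasor release for distribution grids. arXiv:2605.02390.

[9] Candès, Tao. The Dantzig selector. Annals of Statistics, 2007.

[10] Dinur, Nissim. Revealing information while preserving privacy. PODS 2003.

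[11] Dörfler, Bullo. Kron reduction of graphs with applications to electrical networks. arXiv:1102.2950.

[12] Durfee, Gao, Goranci, Peng. Fully dynamic spectral vertex sparsifiers and applications. STOC 2019.

[13] Dwork, Talwar, Thakurta, Zhang. Analyze Gauss. STOC 2014.

[14] Eliáš, Kapralov, Kulkarni, Lee. Differentially private release of synthetic graphs. SODA 2020.

[15] Eliáš et al. Polynomial-time differentially private synthetic graph release with nearly-linear additive error. arXiv:2611.06670.

[16] Fan, Liu, Peng, Xu, Zou. Private approximation of graph spectra and cuts via spectral amplifiers. arXiv:2607.18846.

[17] Foucart, Rauhut. *A Mathematical Introduction to Compressive Sensing.* 2013.

[18] Gupta, Roth, Ullman. Iterative constructions and private data release. TCC 2012.

[19] Kapralov, Lee, Musco, Musco, Sidford. Single pass spectral sparsification in dynamic streams. FOCS 2014.

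[20] Liu, Meng. Tight bounds for differentially private cut release. arXiv:2611.19538.

[21] Liu, Upadhyay, Zou. Optimal bounds on private graph approximation. SODA 2024.

[22] Lyons, Peres. *Probability on Trees and Networks.* 2016.

[23] Schild, Rao, Srivastava. Localization of electrical flows. SODA 2018.

[24] Spielman, Srivastava. Graph sparsification by effective resistances. STOC 2008.

[25] Zhu, Ghahramani, Lafferty. Semi-supervised learning using Gaussian fields and harmonic functions. ICML 2003.

---

# Supplementary Material

## A Notation and Preliminaries

"With high probability" (w.h.p.) means with failure probability at most $e^{-c_0\Lambda}$, for a large constant $c_0$ chosen before $C$. We use $\mathrm{poly}(n,\Lambda)$ such events, so they all hold with probability at least $1-\beta/2$.

### A.1 Graph Theory

Let $A$ be a grounded Laplacian and $\Gamma=A^{-1}$. Let $(\Pi_S)_{as}$ be the probability that $s$ is the first vertex of $S$ visited by the walk from $a$. The rows of $\Pi_S$ sum to at most one.

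**Fact 7** (see [11, 22]).

1. The minimizer defining $\mathcal E_A(S,x)$ is $\Pi_Sx$. Moreover, $Ay$ is supported on $S$ if and only if $y=\Pi_Sy_S$. In particular, $\Gamma_{\cdot S}=\Pi_S\Gamma_{SS}$ and $\Gamma_{ab}=\Pr_a[\text{visit }b]\,\Gamma_{bb}$.
2. $\mathrm{Sc}(A,S)=(\Gamma_{SS})^{-1}$. Schur complements of (grounded) Laplacians are (grounded) Laplacians with the same effective resistances. Effective resistance is a metric and does not increase when edges are added.
3. (Foster) In a graph with at most $k$ vertices, $\sum_{\text{edges }ab}w_{ab}R(a,b)\le k$.

Call grounded Laplacians $A,A'$ *adjacent* if $A'-A=\pm vv^\top$ with $\|v\|_1\le2$. Neighboring graphs give adjacent matrices $L_{\mathcal G}+t\mathbb I$ and $L_{\mathcal G'}+t\mathbb I$. Adjacency passes to principal submatrices, and by the next lemma to Schur complements.

**Lemma 8.** *$\mathrm{Sc}(A+vv^\top,S)=\mathrm{Sc}(A,S)+\vartheta\,(\Pi_S^\top v)(\Pi_S^\top v)^\top$ for some $\vartheta\in(0,1]$. Also, $\|\Pi_S^\top v\|_1\le\|v\|_1$.*

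*Proof.* Write $y=\Pi_Sx+f$, with $f$ supported on the complement $F$ of $S$. Then
$$y^\top(A+vv^\top)y=x^\top\mathrm{Sc}(A,S)x+f^\top Af+(v^\top\Pi_Sx+v^\top f)^2 .$$
The last two terms have minimum $(v^\top\Pi_Sx)^2/(1+v_F^\top A_{FF}^{-1}v_F)$ over $f$. The norm bound follows from the row sums of $\Pi_S$. ∎

### A.2 Differential Privacy

We use moment accounting, as in [5]. The *cost* of a density $p$ against $p'$ is $\ln\mathsf E_p(p/p')^r$.

**Lemma 9.** *Fix neighbors $\mathcal G,\mathcal G'$, and call some prefixes of the published transcript good. Suppose that, under $\mathcal G$, all prefixes are good with probability at least $1-\beta/2$, and that the conditional costs along such a transcript sum to at most one. Then $\Pr_{\mathcal G}[E]\le e^\alpha\Pr_{\mathcal G'}[E]+\beta$ for all $E$.*

*Proof.* The product over steps of $(p/p')^re^{-\text{cost}}$, set to zero after a bad prefix, is a nonnegative supermartingale. So the probability that all prefixes are good and the likelihood ratio exceeds $e^\alpha$ is at most $e^{1-r\alpha}\le\beta/2$. ∎

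### A.3 Gaussian Distribution

**Lemma 10.** *Let $s=v^\top A^{-1}v\le1/(4r)$ and $\Delta^2=(\mu'-\mu)^\top A(\mu'-\mu)$. The cost of $\mathcal N(\mu,A^{-1})$ against $\mathcal N(\mu',(A\pm vv^\top)^{-1})$ is $O(r^2(s^2+\Delta^2))$.*

*Proof.* After an affine change of variables, the first law is standard and the second has independent coordinates. One coordinate has precision $1\pm s$, the others have precision one, and the squared means sum to $\Delta^2$. A Gaussian integral shows that a coordinate with precision $1+e$ and mean $b$ costs
$$-\frac r2\ln(1+e)-\frac12\ln(1-re)+\frac{r^2(1+e)^2b^2}{2(1-re)}+\frac{r(1+e)b^2}2=O(r^2e^2+r^2b^2).\qquad∎$$

**Fact 11** (Restricted isometry [17, Chapter 9]). *Let $\Phi$ have at most $3n$ rows and $N\ge C'k\Lambda$ columns, with i.i.d. $\mathcal N(0,1/N)$ entries, where $C'$ is a constant depending only on $c_0$. W.h.p., every principal submatrix of $\Phi\Phi^\top-\mathbb I$ of order at most $2k$ has spectral norm $O(\sqrt{k\Lambda/N})$.*

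Sort the coordinates of a vector $c$ by magnitude and split them into groups of $k$. Each group after the first has Euclidean norm at most $k^{-1/2}$ times the $\ell_1$ norm of the preceding group. So the Euclidean norms of the groups sum to at most $\|c\|_*$. If all submatrices of $E$ with at most $k$ rows and $k$ columns have spectral norm at most $\rho$, it follows that
$$\|c\|_2\le\|c\|_*,\qquad |c^\top e|\le\|c\|_*\|e\|_{[k]},\qquad\|Ec\|_{[k]}\le\rho\|c\|_* .\tag{1}$$

## B Proof of Theorem 3

### B.1 Reduction to Anchored Matrices

By the chi-square tail bound, every probe satisfies $R\le\widehat R\le2R$ w.h.p.

**Lemma 12.** *If the probes are accurate, each $A_i$ is $\lambda$-anchored and types are well defined. For $|T|\le k$ and $\|x\|_\infty\le1$,*
$$\mathsf E_\theta\Big|\mathcal E_{\mathcal G}(T,x)-\sum_i\mathcal E_{A_i}(T_i,x_{T_i})\Big|=O(\lambda k\Lambda).$$

*Proof.* Let $\Gamma^i=(L_{\mathcal G}+2^{-i}\lambda\mathbb I)^{-1}$. By Fact 7(2), for $a,b\in V_i$,
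$$\Gamma^i_{aa}\le f_i(a)\le2\Gamma^i_{aa},\qquad|f_i(a)-f_i(b)|\le2R_{\mathcal G}(a,b).$$
Since $\Gamma^0\preceq\mathbb I/\lambda$ and $\Gamma^{i+1}\preceq2\Gamma^i$, each $A_i$ is $\lambda$-anchored. This uses only the accuracy of earlier probes.

A vertex stays in $V_i$ as long as its earlier values of $f$ are at most $\theta$. The all-ones eigenvector gives $\Gamma^m_{aa}\ge2^m/(n\lambda)>\theta$. So every vertex $a$ has a type $i\le m$, and it satisfies $a\in V_i$ and $\Gamma^i_{aa}\ge1/(8\lambda)$.

If $a,b$ have different types and $i$ is the smaller one, then $\theta$ lies between $f_i(a)$ and $f_i(b)$. So their types differ with probability at most $8(m+1)\lambda R_{\mathcal G}(a,b)$. Let $\omega$ be the total weight of edges of $\mathrm{Sc}(L_{\mathcal G},T)$ between different types. Foster's theorem gives $\mathsf E_\theta\,\omega\le8(m+1)\lambda k$.

Let $E_i$ be the energy of $x$ on the edges of this reduced graph inside $T_i$. Then $\mathcal E_{\mathcal G}(T,x)$ lies between $\sum_iE_i$ and $\sum_iE_i+4\omega$. So does $\sum_i\mathcal E_{\mathcal G}(T_i,x_{T_i})$, where the upper bound comes from extending each $x_{T_i}$ to $T$ by zero.

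It remains to account for the regularizer. For any set $F$, the matrix $((L_{\mathcal G})_{FF}+t\mathbb I)^{-1}$ is entrywise nonnegative and nonincreasing in $t>0$. Hence the edge weights of $\mathrm{Sc}(A_i,T_i)$ are at most those of $\mathrm{Sc}(L_{\mathcal G},T_i)$. Its edge from $a$ to the ground has weight at most $1/\Gamma^i_{aa}\le8\lambda$. Therefore
$$0\le\mathcal E_{A_i}(T_i,x_{T_i})-\mathcal E_{\mathcal G}(T_i,x_{T_i})\le8\lambda|T_i| .\qquad∎$$

From now on, $A$ is one of the matrices $A_i$. It is $\lambda$-anchored, and its diagonal entries are at most $nW+\lambda$.

### B.2 The Elimination Order

Define $\mathrm{load}(u)=\sum_{l\in Q}\Pr_l[u\prec B]$. Loads can only decrease as $B$ grows.

**Lemma 13.** *W.h.p., THIN$(A,Q)$ returns a set $B$ with $|B|\le|Q|/2$ and all loads at most $20\ell$. Moreover, $\|\psi\|_\infty=O(\Lambda/\lambda)$ in every round.*

*Proof.* The case $|Q|<4\ell$ is immediate. Otherwise, the initial sample has size at most $|Q|/4$ w.h.p., and the rounds add at most $|Q|/4$ vertices.

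By Fact 7(1), $\mathrm{load}(u)=\psi_u/\Gamma^B_{uu}$ for $u\notin B$. The noise in $\widehat\psi_u$ has standard deviation $\sqrt{\gamma\Gamma^B_{uu}}\le2\Gamma^B_{uu}$. So w.h.p.
$$\tfrac12\mathrm{load}(u)-\ell\le\widehat\psi_u/\widehat\gamma_u\le\mathrm{load}(u)+\ell .$$
Thus a vertex kept in $Y$ has load above $8\ell$, and a removed vertex has load at most $20\ell$.

Consider one round, with $s=\lfloor|Q|/(4\ell)\rfloor$ samples. Fix a trajectory and list its distinct vertices from $Y$ in order of first visit. The $j$-th of them strictly precedes all new samples with probability $(1-j/|Y|)^s$. These probabilities sum to at most $|Y|/(s+1)$. After sampling, the expected total load on $Y$ is therefore at most $|Q||Y|/(s+1)\le4\ell|Y|$. In expectation, at most half of $Y$ has load above $8\ell$. Hence the probability that all estimates are accurate and $Y$ is nonempty after $\ell$ rounds is at most $n2^{-\ell}$.

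Finally,
$$\psi_a=\sum_{l\in Q\setminus B}\Pr_a[l\prec B]\,\Gamma^B_{ll}\le\lambda^{-1}\mathsf E_{\text{walk}}\,\nu,$$
where $\nu$ counts the distinct vertices of $Q$ visited before the initial sample. For a fixed trajectory, $\Pr[\nu\ge j]\le(7/8)^j$, so $\mathsf E\,1.1^\nu\le27$. Jensen's inequality gives $\mathsf E\,1.1^{\mathsf E_{\text{walk}}\nu}\le27$, and Markov's inequality finishes the proof. ∎

We next interpret the factorization. The last row of $\mathrm{Sc}(A,[l])$ is $d_l$ times row $l$ of $U$. Thus $\lambda\le1/\Gamma_{ll}\le d_l\le nW+\lambda$, and row $l$ of $P$ is row $l$ of $\Pi_{[l-1]}$. The matrix
$$H_{al}=\Pr_a\big[l\prec[l-1]\big]$$
satisfies $H=\mathbb I+PH$ by the strong Markov property, so $H=U^{-1}$. Expanding in powers of $P$ shows that $0\le H_j\le H$ entrywise. Put $\chi_l(u)=\Pr_l\big[u\prec[l-1]\big]$.

**Lemma 14.** *W.h.p., for all vertices $a$ and $u$,*
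$$\sum_lH_{al}\le\kappa,\qquad\sum_l\chi_l(u)\le\kappa .\tag{2}$$
*The first bound also holds w.h.p. for any other grounded Laplacian fixed before the blocks are shuffled.*

*Proof.* There are at most $m+1$ blocks. Block $i$ is contained in $Q_i$ and is preceded by all of $Q_{i+1}$. By Lemma 13, it contributes at most $20\ell$ to the second sum.

The first sum is the expected number of *records* of the walk from $a$, meaning visits to a vertex smaller than all vertices visited earlier. A record is in particular a record among the visits to its own block. Suppose a fixed trajectory meets $p$ vertices of a block. The number $\nu$ of records within that block satisfies $\mathsf E\,2^\nu=\prod_{i\le p}(1+1/i)=p+1$ over the shuffle. Independence of the shuffles and Jensen's inequality give $\mathsf E\,2^{\sum_lH_{al}}\le(n+1)^{m+1}$. Now apply Markov's inequality. ∎

The two bounds together imply that sparse demands have nearly sparse coefficients.

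**Lemma 15.** *Assume (2). If $z$ is supported on a set $T$ with $|T|\le k$, then $c=D^{-1}H^\top z$ satisfies $\|c\|_1\le\kappa^2\sqrt k\,\|c\|_{[k]}$.*

*Proof.* We have $A^{-1}z=Hc$. Fix $l$ and put $g=\sum_{j\ge l}c_jH_{\cdot j}$. Then $g$ vanishes on $[l-1]$ and $g_l=c_l$. Since $AH_{\cdot j}$ is supported on $[j]$, the vector $Ag=z-\sum_{j<l}c_jAH_{\cdot j}$ is supported on $T\cup[l-1]$.

For $u\in T\setminus[l-1]$, let $\pi_{lu}$ be the probability that the walk from $l$ first meets $T\cup[l-1]$ at $u$. Then $\pi_{lu}\le\chi_l(u)$, and Fact 7(1) gives $c_l=\sum_u\pi_{lu}g_u$. Hence
$$|c_l|\le\sum_{j\ge l}\mu_{lj}|c_j|,\qquad\text{where }\mu_{lj}=\sum_u\pi_{lu}H_{uj}.$$
For $j\ge l$, a walk that reaches $u$ before $[l-1]$, and then $j$ before $[j-1]$, has reached $j$ before $[l-1]$. So $\mu_{lj}\le\chi_l(j)$. By (2), the numbers $\mu_j=\sum_{l\le j}\mu_{lj}$ satisfy
$$\mu_j\le\kappa,\qquad\sum_j\mu_j\le\kappa\sum_{u\in T}\sum_l\chi_l(u)\le\kappa^2k .$$
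Therefore $\|c\|_1\le\sum_j\mu_j|c_j|$ is at most $\kappa^2$ times the sum of the $k$ largest $|c_j|$. Cauchy–Schwarz completes the proof. ∎

### B.3 Utility Proof

The following statements hold w.h.p.

**(a)** $|\widehat d_l-d_l|\le\rho\le\lambda/2$ for all $l$. Hence $\widehat d_l/d_l\in[\frac12,\frac32]$, and the classes $F_j$ partition the vertices.

**(b)** The last inequality of (1) holds for $E=\sigma G_jZ_j^\top$, for $E=\sigma G_jZ_j'^\top$, and for $E=\lambda_j(G_jG_j^\top-\mathbb I)$. To see this, apply Fact 11 to the matrix that stacks $G_j$, $Z_j/\sqrt{N_j}$ and $Z_j'/\sqrt{N_j}$, and use $\lambda_j\le\sigma\sqrt{N_j}$.

**Lemma 16.** *Assume (2), (a) and (b). For all $|T|\le k$ and $x\in[-1,1]^T$,*
$$|\mathrm{val}_A(T,x)-\mathcal E_A(T,x)|\le J\lambda K^2 .$$

*Proof.* Write $\mathcal E=\mathcal E_A(T,x)$, and let
$$y=\Pi_Tx,\qquad z^*=Ay,\qquad c^*=Uy,\qquad q^*=Dc^*=H^\top z^* .$$
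Then $z^*$ is supported on $T$, and $\mathcal E=x^\top z^*=c^{*\top}Dc^*$. Since $\|c^*\|_\infty\le2$, Lemma 15 gives $\|c^*\|_*\le K/2$.

For any vector $q$, define $\zeta_j(q)=(U_{S_jS_j})^\top q_{S_j}$, so that $H_j^\top\zeta_j(q)=q_{S_j}$. The rows of $P$ sum to at most one, so
$$\|\zeta_{j+1}(q)-\zeta_j(q)_{S_{j+1}}\|_1=\|(P_{F_jS_{j+1}})^\top q_{F_j}\|_1\le\|q_{F_j}\|_1\le2\lambda_j\sqrt k\,\|\widehat D^{-1}q\|_* .\tag{3}$$

For any point of the program, put $q_j=H_j^\top z_j$ and $e_j=q_j-q_{j+1}-\widehat q_{F_j}$. Both are supported on $S_j$. The vector in (C3) equals
$$G_jG_j^\top e_j+\sigma G_jZ_j^\top\widehat D^{-1}q_j-\sigma G_jZ_j'^\top\widehat D^{-1}q_{j+1}.\tag{4}$$

*Lower bound.* Take $\widehat q=q^*$ and $z_j=\zeta_j(q^*)$. Then $z_1=z^*$ and every $e_j=0$. Constraint (C1) follows from (a), (C2) from (3), and (C3) from (4) and (b). The objective is
$$\mathcal E+\sum_l(c_l^*)^2\,\frac{d_l(\widehat d_l-d_l)}{\widehat d_l}\ge\mathcal E-\rho K^2/2 .$$

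*Upper bound.* Take any feasible point, and set
$$M=K+\|\widehat D^{-1}q_1\|_*,\qquad\eta=\max_j\|e_j\|_{[k]},\qquad\overline K=K+4\eta/\lambda .$$
We will show that $\eta\le\lambda K/4$.

First we bound $e_j$ in $\ell_1$. Since $z_1=\zeta_1(q_1)$, constraint (C2) and (3) give
$$\|z_j-\zeta_j(q_1)\|_1\le\sum_{i<j}2\lambda_i\sqrt k\,M\le2\lambda_j\sqrt k\,M .$$
By (2), $H_j^\top$ increases $\ell_1$ norms by a factor of at most $\kappa$. Hence $\|q_j-(q_1)_{S_j}\|_1\le2\kappa\lambda_j\sqrt k\,M$. Now
$$e_j=\big(q_j-(q_1)_{S_j}\big)-\big(q_{j+1}-(q_1)_{S_{j+1}}\big)+(q_1-\widehat q)_{F_j},$$
so $\|e_j\|_1\le8\kappa\lambda_j\sqrt k\,M$. Thus $\|e_j\|_*\le\eta+8\kappa\lambda_jM$.

Next, $q_j=\widehat q_{S_j}+\sum_{i\ge j}e_i$. The noisy pivots on $S_i$ are at least $\lambda_i$, and $\sum_i1/\lambda_i\le4/\lambda$. Therefore
$$\|\widehat D^{-1}q_j\|_{[k]}\le\overline K,\qquad\|\widehat D^{-1}q_j\|_*\le\overline K+8\kappa JM .$$
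Because $z_1$ is supported on $T$, Lemma 15 and (a) give $\|\widehat D^{-1}q_1\|_1\le3\kappa^2\sqrt k\,\overline K$. So $M\le5\kappa^2\overline K$. It follows that $\|e_j\|_*/\lambda_j$ and $\|\widehat D^{-1}q_j\|_*$ are both at most $41\kappa^3J\overline K$.

In (4), write $G_jG_j^\top e_j=e_j+(G_jG_j^\top-\mathbb I)e_j$. Then (C3) and (b) yield
$$\eta\le2\rho K+123\rho\kappa^3J\overline K\le\frac{\lambda\overline K}8=\frac{\lambda K}8+\frac\eta2 .$$
This proves $\eta\le\lambda K/4$.

Finally, $x^\top z_1=y^\top z_1=c^{*\top}q_1=c^{*\top}\widehat q+\sum_jc^{*\top}e_j$. By (1), the objective is at most
$$2c^{*\top}\widehat q-\widehat q^\top\widehat D^{-1}\widehat q+JK\eta\ \le\ c^{*\top}\widehat Dc^*+JK\eta\ \le\ \mathcal E+\frac{\rho K^2}4+\frac{J\lambda K^2}4 .\qquad∎$$

### B.4 Privacy Proof

Fix neighbors $\mathcal G,\mathcal G'$. Call a prefix good if the following hold so far:

- the probes are accurate for $\mathcal G$;
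- the conclusions of Lemma 13 and statement (a) hold for $\mathcal G$;
- the first bound of (2) holds for both graphs;
- every published row of $X_j$ and $X_j'$ has norm at most $5\kappa$.

The first three conditions hold w.h.p. under $\mathcal G$, as shown above. For the fourth, the rows of $G_j+\sigma\widehat D^{-1}Z_j$ indexed by $S_j$ have norm at most $2+2\sigma\sqrt{N_j}/\lambda_j\le5$ w.h.p. The same holds with $Z_j'$, and the rows of $H_j$ and $H_{j+1}$ sum to at most $\kappa$.

We bound the conditional cost of each step after a good prefix. Random sets, shuffles and the matrices $G_j$ have cost zero. By Lemma 8, the corresponding grounded Laplacians under the two graphs are adjacent.

**Probes.** For a $\lambda$-anchored matrix, $v^\top A^{-1}v\le\|v\|_1^2/\lambda\le4/\lambda$. By Lemma 10, each sample costs $O(r^2/\lambda^2)$.

**Measurements in THIN.** Divide $\widehat\psi_I$ by $\sqrt\gamma$. Its precision matrix is then a $\lambda$-anchored Schur complement, so again $s\le4/\lambda$. By the Sherman–Morrison formula,
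$$\psi'-\psi=\mp\frac{v^\top\psi}{1\pm v^\top\Gamma^Bv}\,\Gamma^Bv,$$
and the scalar factor has absolute value at most $4\|\psi\|_\infty$. Fact 7(1) gives $(\Gamma^Bv)_I=\Gamma^B_{II}v'$ for some $v'$ with $\|v'\|_1\le2$. The squared norm of this vector with respect to $(\Gamma^B_{II})^{-1}$ is $v'^\top\Gamma^B_{II}v'\le4\gamma$. Hence $\Delta\le8\|\psi\|_\infty=O(\Lambda/\lambda)$, and the cost is $O(r^2\Lambda^2/\lambda^2)$.

Since $1/(nW+\lambda)\le\widehat\gamma_u\le2/\lambda$, each round has $O(\Lambda)$ groups $I$. Counting sizes $k$, regularizers, blocks and rounds, there are $O(\Lambda^5)$ probe samples and measurements. Their total cost is $O(r^2\Lambda^7/\lambda^2)\le1/2$.

**Pivots and sketches.** Let $\delta_l$ be the $\ell_1$ change in the last row of $\mathrm{Sc}(A,[l])$. Apply Lemma 8, with $H$ taken from the smaller of the two adjacent matrices. Column $l$ of $\Pi_{[l]}$ is $H_{\cdot l}$, so
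$$\sum_l\delta_l\le2\sum_l|(H^\top v)_l|\le4\kappa .$$
The noisy pivots therefore cost $O(r^2\kappa^2/\sigma^2)$. The rows of $P$ satisfy
$$d_l\|P_l'-P_l\|_1\le\|d_l'P_l'-d_lP_l\|_1+|d_l'-d_l|=\delta_l .$$

Reveal the rows of $X_j$ in increasing order. For $l\in S_j$,
$$(X_j)_l=\sum_{a\in S_j,\ a<l}P_{la}(X_j)_a+(G_j)_l+\frac\sigma{\widehat d_l}(Z_j)_l .$$
Given the prefix, this row is Gaussian with the same covariance under both graphs. Its mean moves by at most $5\kappa\delta_l/d_l$, which is at most $8\kappa\delta_l/\sigma$ standard deviations. So all rows of $X_j$ together cost $O(r^2\kappa^4/\sigma^2)$, and the same is true of $X_j'$.

There are $O(\Lambda^3)$ such matrices. By the choice of $\sigma$, the pivots and sketches cost at most $1/2$ in total. Lemma 9 now gives privacy.

### B.5 Finishing the Proof of Theorem 3

We have $\lambda=O(\sqrt k\,\Lambda^{14}/\alpha)$ and $K^2=O(k\Lambda^8)$. By Lemmas 12 and 16, each answer has error $O(\lambda k\Lambda+(m+1)J\lambda K^2)$ if we charge every type the full bound. A factor of $m+1$ can be saved, as follows.

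The proof of Lemma 16 bounds the error for one type by $2\rho\|c^*\|_2^2+2J\|c^*\|_*\eta$. Let $k_i=|T_i|$. Lemma 15, applied with $k_i$ in place of $k$, gives $\|c^*\|_*\le4\kappa^2\sqrt{k_i}$. The error for this type is therefore $O(J\lambda K^2\sqrt{k_i/k})$. Since $\sum_ik_i\le k$, summing over types costs a factor $\sqrt{m+1}$ rather than $m+1$.

More precisely, the same lemma gives $\|c^*\|_*\le2\sqrt{k_i}+2\kappa^2k_i/\sqrt k$. These bounds sum over types to at most $2\sqrt{(m+1)k}+2\kappa^2\sqrt k\le K$. The total error is thus
$$O(\lambda k\Lambda+J\lambda K^2)=O(k^{3/2}\Lambda^{23}/\alpha).$$
None of the events used depends on the query, so this holds for all $T$ and $x$ simultaneously.

Every matrix has dimensions polynomial in the stated parameters. The types change at no more than $n(m+1)$ values of $\theta$, so the average over $\theta$ is a finite sum. Each program maximizes a concave quadratic under efficiently computable norm constraints, and the origin is strictly feasible. We may add the constraints $\|z_j\|_\infty\le2n(nW+\lambda)$, which the point used in the lower bound satisfies. The ellipsoid method then finds the value within one in polynomial time. ∎

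## C Proofs for Sections 4 and 5

**Proof of Theorem 4.** The first claim holds because $\mathcal C(S,S')=\mathcal E_{\mathcal G}(S\cup S',\mathbf 1_S)$.

For the second, put $\mathcal C=\mathcal C(v,T)$ and $\tau=\tau(|T|+1)$. Making $v$ a terminal with value $s$ gives energy $E(s)=\mathcal E_{\mathcal G}(T,x)+\mathcal C\,(s-y_v)^2$. Thus we can estimate both $\mathcal C$ and $\mathcal Cy_v=(E(-1)-E(1))/4$ within $\tau$. Return their ratio clipped to $[-1,1]$, or zero if the estimate of $\mathcal C$ is not positive. If $\mathcal C\ge2\tau$, the error is at most $4\tau/\mathcal C$. Otherwise it is at most $2\le4\tau/\mathcal C$. ∎

**Proof of Theorem 5.** Search the graphs with weights in $n^{-2}\mathbb Z\cap[0,W]$ for one whose energies match the estimates within $\tau(|T|)+2$, for all $T$ and all $x$ in a fine net of $[-1,1]^T$. Rounding down the weights of $\mathcal G$ shows that such a graph $\mathcal H$ exists. Energies are $O(n^2W)$-Lipschitz in $x$, so for a fine enough net
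$$|\mathcal E_{\mathcal H}(T,x)-\mathcal E_{\mathcal G}(T,x)|\le(2\tau(|T|)+3)\,\|x\|_\infty^2\quad\text{for all }T,x .$$
All the quadratic forms involved are unchanged by adding a constant to $x$. For $x\perp\mathbf 1$ we have $\|x\|_\infty^2\le x^\top L_{K_T}x/|T|$. Finally, let $\widetilde{\mathcal G}$ be a $(1\pm\varepsilon)$ spectral sparsifier of $\mathcal H$ with $O(n/\varepsilon^2)$ edges [4]. By Definition 1, this factor passes to every Schur complement. ∎

**Proof of Theorem 6.** Put $p=\lfloor(k-1)/4\rfloor$, $b=\lfloor1/\alpha\rfloor$ and $M=k^3b^2$. Let $\mathcal H$ be bipartite with $p$ vertices on each side and independent uniform weights in $\{0,b\}$. Join each vertex $a$ of $\mathcal H$, by edges of weight $M$, to a common new vertex $u$ and to its own new leaf $a'$. Add isolated vertices to reach $n$.

For a nonempty set $S$ of vertices of $\mathcal H$, let $S'$ be its leaves. Fix potential zero at $u$ and one on $S'$, and write the potential on $\mathcal H$ as $\frac12\mathbf 1_S+f$. The energy is at least
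$$\tfrac12M|S|+\tfrac14\mathbf 1_S^\top L_{\mathcal H}\mathbf 1_S+M\|f\|_2^2+f^\top L_{\mathcal H}\mathbf 1_S,$$
with equality attainable at $f=0$. Since $\|L_{\mathcal H}\mathbf 1_S\|_2^2\le M$, the last two terms sum to at least $-1/4$. So the estimates of $\mathcal C(u,S')$ determine every cut of $\mathcal H$ within $\tau'=4\tau+1$.

We finish with a standard reconstruction argument [10]. Choose any graph of the same form whose cuts agree with these estimates within $\tau'$. Let $E$ be the difference between its $p\times p$ weight matrix and that of $\mathcal H$. Each submatrix sum of $E$ is half a signed sum of three cut differences, so it has absolute value at most $3\tau'$. Hence $s^\top Et\le12\tau'$ for all sign vectors $s,t$.

Khintchine's inequality gives $\max_{s,t}s^\top Et\ge\sum_{ij}|E_{ij}|/\sqrt{2p}$. Including the failure event, the expected fraction of wrong weights is therefore at most $1/10+O(\tau'/(bp^{3/2}))$.

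By group privacy, each weight is protected with parameters $(1,e\beta/\alpha)$. It is thus guessed wrongly with probability at least $(1-e\beta/\alpha)/(1+e)>1/4$. Hence $\tau'=\Omega(bp^{3/2})$, and $\tau=\Omega(k^{3/2}/\alpha)$. ∎
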